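# Convex Nonlinear Semidefinite Programming Problems without Exact Polynomial Duals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a constraint qualification, an SOS-convex semidefinite programming problem has an exact dual that is again a semidefinite program. This paper asks whether convex problems with polynomial matrix constraints are closed under duality in a much weaker sense. We admit any dual whose feasible set is convex and described by finitely many polynomial inequalities, jointly in the cost vector and the dual variables. The description may fail on a nowhere dense set, and the number of variables and the degrees are unrestricted. We show that such a dual exists under the Slater condition if the objective is a convex polynomial and the constraint is matrix concave. Our main result is that convexity of the feasible set does not suffice. We construct a polynomial matrix inequality with a convex solution set, satisfying Robinson's constraint qualification at every feasible point, over which linear optimization has no such dual. Consequently, projections of convex basic semialgebraic sets are not closed under polarity. The constructed set is unbounded and has very large dimension.

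**Key words.** Nonlinear semidefinite programming, exact duality, polynomial matrix inequalities, basic semialgebraic sets, convex lifts.

## 1 Introduction

Linear and semidefinite programming are closed under duality. In geometric terms, the polar of a projected spectrahedron is a projected spectrahedron [6]. Jeyakumar and Li [9] asked which *nonlinear* semidefinite programming problems have exact semidefinite linear programming (SDP) relaxations under a constraint qualification. For an SOS-convex objective and a linear matrix constraint, they used a lemma of Helton and Nie [8] to write the Lagrangian dual as an SDP. They also showed that this SDP need not be exact when the objective is merely convex. Nie [11] gave related positive results for polynomial matrix constraints.

Linear matrix inequalities are now known to be too restrictive for a general theory. Scheiderer [17] found convex semialgebraic sets that are not projected spectrahedra, and Bodirsky, Kummer and Thom [3] gave further examples. The preprint [12] announces examples among hyperbolicity cones. These results exclude only *linear* matrix inequalities, and they exclude them for a set and its polar simultaneously. They leave open the natural remedy: does a convex nonlinear semidefinite program have, under a constraint qualification, an exact dual that is a convex *nonlinear* semidefinite program?

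Convexity has two established meanings in this question. One may require the constraint map to be matrix concave, or, following Lasserre [10], only that the feasible set be convex. We prove that the two meanings lead to opposite answers.

First, we treat convex polynomial objectives and matrix concave polynomial constraints satisfying the Slater condition. Up to a nowhere dense set, the Lagrangian dual is described by linear equations, one linear matrix inequality and one polynomial inequality (Theorem 3.1).

Second, as our main result, we construct a convex feasible set, given by a polynomial matrix inequality satisfying Robinson's constraint qualification, for which linear optimization has no exact convex dual with a polynomial description (Theorem 5.1). This covers non-Lagrangian duals, arbitrary auxiliary variables, and duals with neither a constraint qualification nor attainment. To our knowledge, it was not previously known that a convex set can have a convex polynomial formulation while its polar has none.

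Third, we deduce that this feasible set has no formulation by matrix concave polynomial constraints, even with auxiliary variables (Corollary 5.1).

Section 2 collects preliminaries. Section 3 treats matrix concave constraints. Section 4 contains the construction, and Section 5 proves the failure of duality. The Appendix supplies two auxiliary proofs.

## 2 Preliminaries on Generically Basic Convex Sets

We write $S^m$ for the real symmetric $m\times m$ matrices and $\mathbb R[w]_d$ for the polynomials of degree at most $d$. A map $G$ into $S^m$ is *matrix concave* if $y^TG(\cdot)y$ is concave for every $y$. *Robinson's constraint qualification* holds at a solution $x$ of $G(x)\succeq0$ if $G(x)+DG(x)v\succ0$ for some $v$. It implies the Slater condition. It is equivalent to $DG(x)v$ being positive definite on $\ker G(x)$ for some $v$; see [4].

**Definition 2.1. (Generically Basic Sets)** (cf. [1]) *A nonempty convex set $D$ is generically basic if there are finitely many polynomials $g_j$, none identically zero on the affine hull $\operatorname{aff}D$, such that*
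$$\{z\in\operatorname{aff}D: g_j(z)>0\ \ \forall j\}\ \subseteq\ D\ \subseteq\ \{z: g_j(z)\ge0\ \ \forall j\}.\tag{2.1}$$

Every nonempty convex solution set of a finite system of polynomial equations and weak or strict polynomial matrix inequalities is generically basic. Indeed, pass to principal minors and discard the polynomials that vanish on the affine hull.

If $D$ is generically basic, then so is $\operatorname{cl}D$. This closure is semialgebraic, being the closure of the left side of (2.1). Homogenization shows that the cone $\{(s,sz):s\ge0,\ z\in D\}$ is generically basic as well.

**Lemma 2.1.** *Let $D$ be a generically basic convex set and let $\pi$ be affine. Then $\operatorname{cl}\pi(D)$ is an affine image of a closed generically basic convex set.*

*Proof.* We may assume that $D$ is closed and full-dimensional. If $\pi$ is not constant along any nonzero recession direction of $D$, then $\pi(D)$ is closed [15, Theorem 9.1].

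Otherwise choose coordinates $(z',s)$ in which such a direction is $(0,1)$. Let $\tilde g_j(z')$ be the leading coefficient of $g_j$ in $s$. Letting $s\to\infty$ shows that the projection of $D$ to the $z'$-space satisfies (2.1) with the polynomials $\tilde g_j$. Since $\pi$ factors through this projection, induction on the dimension completes the proof. □

We use the following standard facts [2]. Semialgebraic surjections have semialgebraic sections. A semialgebraic map on $(0,1)\times\mathbb R^k$ is continuous on $(0,\varepsilon_0)\times U$ for some $\varepsilon_0>0$ and some closed ball $U$. A continuous semialgebraic function on a closed semialgebraic set grows at most polynomially. We also need the Tietze–Nakajima theorem and Puiseux's theorem with parameters.

**Lemma 2.2.** [18] *A closed, connected, locally convex subset of $\mathbb R^n$ is convex.*

**Lemma 2.3.** [14] *Let $U\subset\mathbb R^k$ be a ball and let $\zeta$ be a bounded semialgebraic map on $(0,\varepsilon_0)\times U$. There are $u_0\in\operatorname{int}U$ and an integer $N\ge1$ such that $(\tau,u)\mapsto\zeta(\tau^N,u)$, $\tau>0$, extends analytically to a neighbourhood of $(0,u_0)$.*

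## 3 Matrix Concave Semidefinite Programming

For a polynomial $f$ and a polynomial map $G:\mathbb R^n\to S^m$, consider the problems
$$(P_c)\qquad \operatorname{val}(c):=\inf_{x\in\mathbb R^n}\{f(x)+c^Tx: G(x)\succeq0\},\qquad c\in\mathbb R^n .$$
An *exact polynomial dual* of this family is a generically basic convex set $D\subseteq\mathbb R^n\times\mathbb R\times\mathbb R^l$, for some $l$, such that
$$\operatorname{val}(c)=\sup_{\mu,y}\{\mu:(c,\mu,y)\in D\}\quad\text{for all }c\in\mathbb R^n,$$
where $\sup\emptyset=-\infty$. The exact relaxation of [9, Theorem 3.1] has this form, with $y$ consisting of a multiplier and a Gram matrix.

The optimal value of a polynomial program satisfies the equation of a dual variety [16]. The next proof uses this idea and shows that, under concavity, the equation generically has no other real root.

**Theorem 3.1. (Exact Polynomial Duals under Concavity)** *Let $f$ be a convex polynomial and let $G$ be a matrix concave polynomial map with $G(\bar x)\succ0$ for some $\bar x$. Then*
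$$D=\{(c,\mu,Z): Z\succeq0,\ \ f(x)+c^Tx-\operatorname{Tr}[ZG(x)]\ge\mu\ \ \forall x\in\mathbb R^n\}$$
*is an exact polynomial dual, and its supremum is attained whenever it is finite. More precisely, there is a polynomial $g$, nonzero on $\operatorname{aff}D$, such that, within $\operatorname{aff}D$,*
$$\{Z\succ0,\ g>0\}\subseteq D\subseteq\{Z\succeq0,\ g\ge0\}.$$

*Proof.* The set $D$ is closed and convex. Exactness and attainment are Lagrangian duality under the Slater condition [4], so it remains to find $g$.

Put $h_Z=f-\operatorname{Tr}[ZG]$. For $Z\succ0$ and small $\theta>0$, both $h_Z-\theta h_I$ and $h_I-\theta h_Z$ are convex. Hence $N=\bigcap_x\ker\nabla^2h_Z(x)$ does not depend on $Z\succ0$. Since $h_Z$ is affine in $Z$, in coordinates $x=(x',x'')\in N^\perp\times N$ we have
$$h_Z(x)=h_Z(x',0)+\ell_Z^Tx''\quad\text{for all } Z,$$
with $\ell_Z$ affine in $Z$. The equation $c''=-\ell_Z$ holds on $D$. After eliminating $c''$, we may assume $N=\{0\}$.

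A finite convex function that is affine on a line is affine on all parallel lines. So, for $Z\succ0$, the polynomial $h_Z$ has degree at least two on every line. Therefore $h_Z+c^Tx$ is strictly convex and coercive, and has exactly one real critical point. Let $m(c,Z)$ be its minimum value. Then $D$ is the closure of $\{Z\succ0,\ \mu\le m(c,Z)\}$.

Consider the complex polynomial map
$$\Psi(x,Z)=\big(-\nabla h_Z(x),\ h_Z(x)-x^T\nabla h_Z(x),\ Z\big).$$
Its image contains the graph of $m$. Its Zariski closure is therefore an irreducible hypersurface $\{P=0\}$, with $P$ real, irreducible and of positive degree in $\mu$. Differentiating $P\circ\Psi=0$ in $x$ gives
$$\nabla^2h_Z(x)\,(\nabla_cP+x\,\partial_\mu P)=0 .$$
As $\nabla h_Z$ is surjective for $Z\succ0$, the polynomial $\det\nabla^2h_Z$ is nonzero. Hence $\nabla_cP+x\,\partial_\mu P=0$ at $\Psi(x,Z)$.

Let $P_0(c,Z)$ be the leading coefficient of $P$ in $\mu$. By Chevalley's theorem, there is a nonzero real polynomial $Q(c,Z)$ such that, where $Q\neq0$, we have $P_0\ne0$ and all roots $\mu$ of $P$ are simple and come from the image of $\Psi$.

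Take real $(c,Z)$ with $Z\succ0$ and $Q\ne0$. A real root comes from the real critical point $x=-\nabla_cP/\partial_\mu P$, so it equals $m(c,Z)$. Thus $P_0P$ has the sign of $\mu-m(c,Z)$. By continuity, $g=-Q^2P_0P$ has the required properties. □

**Example 3.1. (A Dual with One Polynomial Inequality)** Take $f(x)=x_1^4$ and $G(x)=\begin{pmatrix}x_1&1\\1&x_2\end{pmatrix}$, as in [9, Example 3.2]. Then $D$ is given by
$$Z\succeq0,\qquad Z_{22}=c_2,\qquad 27(c_1-Z_{11})^4+256(\mu+2Z_{12})^3\le0 .$$
Theorem 3.1 also applies to [9, Example 3.1], where the sum of squares relaxation fails. In general, $g$ may have large degree.

## 4 A Convex Matrix Inequality Certifying Nonnegativity

In this Section the decision variable is a linear functional $L$, and $x,a,w$ denote points of $\mathbb R^k$ or $\mathbb C^k$. Let $\mathcal M\subset\mathbb R[w]_8^*$ be the convex cone generated by the evaluations $\operatorname{ev}_x$, $x\in\mathbb R^k$. The following data are constructed in the Appendix.

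**Lemma 4.1.** *For some $k$ and $r$, there are affine curves $x^1(t),\dots,x^r(t)$ in $\mathbb R^k$ and finitely many $h_i\in\mathbb R[w]_4$, including all $w_l^2-w_l$, with the following properties, where $\sigma=\sum_ih_i^2$.*

(a) *The polynomial $\sigma-\sum_lw_l^8$ has degree at most $7$, and the real zeros of $\sigma$ are exactly the points $x^j(0)$.*

(b) *Polynomials of degree at most $7$ take arbitrarily prescribed values and gradients at these points.*

(c) *The functional $\Lambda_t:=\sum_j\operatorname{ev}_{x^j(t)}$ lies in $\operatorname{int}\mathcal M$ for $t=1$.*

(d) *For all but finitely many real $t$, and for every $v\in\mathbb R^k\setminus\{0\}$, complex polynomials of degree at most $8$ take arbitrarily prescribed values at the $2r$ points $x^j(t)$, $x^j(t)+\mathrm iv$.*

Let $J(t)g$ list the values and gradients of $g$ at the points $x^j(t)$. Let $J^0(t)g$ be the same list with the gradients replaced by zero. By (b) and Cramer's rule, there are a polynomial $\Delta(t)$ with $\Delta(0)=1$ and linear maps $R(t)$ into $\mathbb R[w]_7$, polynomial in $t$, such that $J(t)R(t)=\Delta(t)\operatorname{Id}$. Define
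$$p_t=\sigma-\Delta(t)^{-1}R(t)J(t)\sigma,\qquad \Pi g=\Delta(t)g-R(t)J^0(t)g .$$
Then $p_0=\sigma$. When $\Delta(t)\ne0$, both $p_t$ and $\nabla p_t$ vanish at every $x^j(t)$. For such $t$, the polynomials $\Pi w^\alpha$, $|\alpha|\le8$, span the elements of $\mathbb R[w]_8$ vanishing at these points.

**Theorem 4.1. (Convex Certificates for All Translates)** *There are a finite-dimensional affine space $E$, a polynomial map $G:E\to S^m$, an affine map $L\mapsto q_L\in\mathbb R[x]_8$, and an interval $I$ of positive length on which $\Delta>0$, such that $C=\{L\in E:G(L)\succeq0\}$ has the following properties.*

(i) *$C$ is convex, and Robinson's constraint qualification holds at every point of $C$.*

(ii) *For every $L\in C$, the polynomial $q_L$ is nonnegative on $\mathbb R^k$.*

(iii) *For all $a\in\mathbb R^k$ and $t\in I$, there is $L_{a,t}\in C$ with $q_{L_{a,t}}=p_t(\cdot-a)$.*

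We prepare the proof with a family of spectrahedra and two lemmas.

Let $d=\dim\mathbb R[w]_8$, and let $d_1\ge1$ bound the degrees in $t$ of the $\Pi w^\alpha$. Let $\mathcal B$ be the following list of polynomials in $(w,t)$:
$$\Delta p_t;\qquad \Pi(h_iw^\alpha),\ \ |\alpha|\le4;\qquad t^j\,\Pi w^\alpha,\ \ |\alpha|\le8,\ 1\le j\le2dd_1 .$$
Each of them vanishes on all the curves $(x^j(t),t)$. Let $\mathcal W$ be the space of polynomials of degree at most $8$ in the first $k$ variables and at most $2T$ in $t$. Here $T>dd_1$ is large enough for $\mathcal W$ to contain $\Delta$ and $\mathcal B$. Put
$$E=\{L\in\mathcal W^*:L(\Delta)=1\}.$$
Distances in $E$ are measured by the Euclidean norm of the vector of moments.

For $F\in\mathcal W$, put $F_L(x)=L(F(x-a,t))$, where $L$ acts in the variables $(a,t)$. Define
$$q_L=(\Delta p_t)_L,\qquad b(L,x)=(F_L(x))_{F\in\mathcal B},\qquad \gamma(L,x)=(F_L(x))_{F\text{ a monomial of }\mathcal W}.$$
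All three are linear in $L$. For $L\in E$, the part of $q_L$ of degree $8$ is $\sum_lx_l^8$.

Translations of $a$ act on $E$ by affine automorphisms, and they translate the variable $x$ in $q$, $b$ and $\gamma$. They also translate the *mean* $\bar a(L)=L(\Delta(t)a)$. We call $L$ *centred* if $\bar a(L)=0$.

Let $M_j(L)=[L(t^ja^{\alpha+\alpha'})]_{|\alpha|,|\alpha'|\le4}$. For $0\le\delta<1$, let $\mathcal S_\delta\subset E$ be the translation invariant spectrahedron defined by
$$M_0\succeq0,\qquad -\delta M_0\preceq M_j\preceq\delta M_0\quad(1\le j\le2T),$$
$$L(g^2)\ge0\quad(g\in\mathbb R[t]_T),\qquad L\big((t-\tfrac\delta2)(\delta-t)g^2\big)\ge0\quad(g\in\mathbb R[t]_{T-1}).$$
The set $\{(\delta,L):L\in\mathcal S_\delta\}$ is closed in $[0,1)\times E$. Each $L\in\mathcal S_0$ annihilates the multiples of $t$ and has $L(1)=1$.

For $\delta>0$, put $I_\delta=[\delta/2,\delta]$. Every $L\in\mathcal S_\delta$ has $L(1)>0$, since otherwise $L(\Delta)=0$. By the Markov–Lukács representation of polynomials nonnegative on an interval, $L$ is positive on each element of $\mathbb R[t]_{2T}$ that is positive on $I_\delta$. For small $\delta>0$, the matrix inequalities defining $\mathcal S_\delta$ are strictly feasible: use a positive multiple of the product of a Gaussian measure and the uniform measure on $I_\delta$.

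**Lemma 4.2.** *There are $\delta_0\in(0,1)$ and $\rho,C_0\ge1$ such that the following hold for $0\le\delta\le\delta_0$ and $L\in\mathcal S_\delta$.*

(a) *If $x\in\mathbb R^k$ and $q_L(x)\le1$, then $|\gamma(L,x)|<\rho$.*

(b) *If $x\in\mathbb C^k$ and $b(L,x)=0$, then $x$ is real and $q_L(x)=0$.*

(c) *If $\delta=0$, then $q_L\ge0$ on $\mathbb R^k$. Moreover, $|b(L,x)|^2\le C_0\,q_L(x)$ at real points with $q_L(x)\le1$, and $\nabla^2q_L\succeq2\operatorname{Id}$ at the real zeros of $q_L$.*

*Proof.* Part (a) is proved in the Appendix. Decrease $\delta_0$ so that $(0,\delta_0]$ contains no zero of $\Delta$ and no exceptional value from Lemma 4.1(d).

(b) Since $q_L$ is a component of $b$, we only need to show that $x$ is real.

Let $\delta=0$. Then $L(h_i(x-a)g(a))=0$ whenever $\deg g\le4$. Put $y=\operatorname{Re}x_l-a_l-\frac12$ and $v=\operatorname{Im}x_l$. For $h_i=w_l^2-w_l$ we have
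$$h_i(x-a)=y^2-v^2-\tfrac14+2\mathrm ivy .$$
Taking $g=1$ gives $L(y^2)=v^2+\frac14$, and taking $g=y$ gives $vL(y^2)=0$. Thus $v=0$.

Let $\delta>0$, and suppose that $x$ is not real. For $t\in I_\delta$, the polynomials $a\mapsto(\Pi w^\alpha)(x-a,t)$ span the complex polynomials of degree at most $8$ vanishing at the points $x-x^j(t)$. Their conjugates do the same for the points $\bar x-x^j(t)$. By Lemma 4.1(d), these two spaces sum to $\mathbb C[a]_8$.

Let $B(t)$ be the real $d\times2d$ matrix whose columns are the coefficient vectors of the real and imaginary parts of these polynomials. It has rank $d$ on $I_\delta$. The identity
$$B\,B^T\operatorname{adj}(BB^T)=\det(BB^T)\operatorname{Id}$$
expresses $t\det(BB^T)$ as a real linear combination of the real and imaginary parts of $t^j(\Pi w^\alpha)(x-a,t)$, $1\le j\le2dd_1$. Hence $L(t\det(BB^T))=0$. This is impossible, because that polynomial is positive on $I_\delta$.

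(c) Here $q_L(x)=\sum_iL(h_i(x-a)^2)\ge0$. Apart from $q_L(x)$, the only components of $b$ that can be nonzero are $L(h_i(x-a)(x-a)^\alpha)$. The bound follows from the Cauchy–Schwarz inequality and (a). At a real zero, the terms $L(h_i\nabla^2h_i)$ vanish. So
$$\nabla^2q_L(x)=2\sum_iL(\nabla h_i\nabla h_i^T)\succeq2\operatorname{diag}\big(L((2x_l-2a_l-1)^2)\big)=2\operatorname{Id}.\qquad\square$$

For $\kappa>0$, introduce the polynomial
$$\psi(L,x)=q_L(x)-\kappa\,(8\rho^2+\gamma^T\gamma)\,b^Tb .$$
The subtracted term supplies the curvature needed to absorb later error terms.

**Lemma 4.3.** *There are $\kappa,c_0>0$ with the following property. Let $L_0\in\mathcal S_0$ be centred and let $\xi_0$ be a real zero of $q_{L_0}$. For $L\in E$ near $L_0$, let $\xi(L)$ be the critical point of $q_L$ near $\xi_0$, and put $\beta=b(L,\xi(L))$ and $u=\psi(L,\xi(L))$. Then, near $L_0$ and for all directions $v$ parallel to $E$,*
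$$D^2u[v,v]\le-c_0|\beta|^2|v|^2,\qquad u\le q_L(\xi(L))-c_0|\beta|^2 .$$
*If also $L\in\mathcal S_0$, then $u\ge c_0|\beta|^2$.*

*Proof.* By Lemma 4.2(a), the pairs $(L_0,\xi_0)$ form a compact set. Work in a compact neighbourhood of this set on which $\nabla^2q_L\succeq\operatorname{Id}$, $|\gamma|\le\rho$ and $|b|\le1$. The constants $C_1,C_2$ below depend only on this neighbourhood.

Dots denote derivatives along $L+sv$. Differentiating $\nabla q_L(\xi)=0$ twice gives
$$\nabla^2q_L\,\dot\xi=-\nabla q_v,\qquad \nabla^2q_L\,\ddot\xi=-2\nabla^2q_v\,\dot\xi-\nabla^3q_L[\dot\xi,\dot\xi].$$
Hence $\dot\xi=O(|v|)$ and $\ddot\xi=O(|v||\dot\xi|)$. The second derivative of $q_L(\xi)$ equals $-\dot\xi^T\nabla^2q_L\,\dot\xi\le-|\dot\xi|^2$.

Write $\gamma$ for $\gamma(L,\xi(L))$. The maps $b(\cdot,x)$ and $\gamma(\cdot,x)$ are linear, and the second is invertible. Therefore
$$|\ddot\beta|+|\ddot\gamma|\le C_1|v||\dot\xi|,\qquad |v|^2\le C_1(|\dot\gamma|^2+|\dot\xi|^2).$$
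With $\varphi=8\rho^2+|\gamma|^2$, the second derivative of $\varphi|\beta|^2$ is
$$2\varphi|\dot\beta|^2+8(\gamma^T\dot\gamma)(\beta^T\dot\beta)+2|\beta|^2|\dot\gamma|^2+2\varphi\,\beta^T\ddot\beta+2|\beta|^2\gamma^T\ddot\gamma .$$
The second term has modulus at most $16\rho^2|\dot\beta|^2+|\beta|^2|\dot\gamma|^2$. So the sum is at least $|\beta|^2|\dot\gamma|^2-C_2|\beta||v||\dot\xi|$. For $\kappa\le\frac12$, this yields
$$\ddot u\le-\tfrac12|\dot\xi|^2-\kappa|\beta|^2|\dot\gamma|^2+\tfrac12C_2^2\kappa^2|\beta|^2|v|^2\le-\Big(\frac\kappa{C_1}-\frac{C_2^2\kappa^2}2\Big)|\beta|^2|v|^2 .$$
The first assertion follows for small $\kappa$. The others follow from $1\le\varphi\le9\rho^2$ and Lemma 4.2(c), after decreasing $\kappa$ and $c_0$. □

*Proof of Theorem 4.1.* Fix $\kappa$ as in Lemma 4.3. Following the algebraic approach to minimization in [13], consider $\mathcal A_L=\mathbb R[x]/(\nabla q_L)$. We refer to [5] for the standard facts about such algebras and about Hermite's trace form.

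Since $\partial_lq_L=8x_l^7+{}$terms of lower degree, the monomials $(x-\bar a(L))^\alpha$, $0\le\alpha_l\le6$, form a basis of $\mathcal A_L$. The structure constants are polynomials in $L$. Let $\|\cdot\|$ be the Euclidean norm in this basis, and let $\operatorname{tr}$ be the trace of multiplication. For $K\ge0$, define the quadratic form
$$Q_K(L)[y]=\operatorname{tr}\big(\psi(L,\cdot)\,y^2\big)+K\sum_{F\in\mathcal B}\|F_L^4\,y\|^2,\qquad y\in\mathcal A_L.\tag{4.1}$$
Its matrix is polynomial in $L$ and translation invariant. The first term records the signs of $\psi$ at the real critical points. The second will remove the influence of all critical points at which $b$ is not small.

Let $\omega(L)$ be a positive multiple of $|\gamma(L,\bar a(L))|^2$. This is a translation invariant polynomial, proportional to $|L|^2$ for centred $L$. By Lemma 4.2(a), we can scale it so that
$$L\in\mathcal S_\delta,\quad\delta\le\delta_0,\quad\min q_L\le1\quad\Longrightarrow\quad\omega(L)\le\tfrac14.\tag{4.2}$$
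We shall choose $K_0$, $\delta$ and an integer $\nu\ge1$, in this order, and put
$$H(L)=Q_{K_0+\omega(L)^\nu}(L),\qquad C=\{L\in\mathcal S_\delta:H(L)\succeq0\},\qquad I=I_\delta .$$
The map $G$ is the block diagonal sum of $H$ and the matrices defining $\mathcal S_\delta$. Let $\Omega$ be the compact set of centred $L\in\mathcal S_0$ with $\omega(L)\le2$.

*Step 1: local form.* Let $L_0\in\Omega$, and let $\xi_1,\dots,\xi_s$, with $s\ge0$, be the real zeros of $q_{L_0}$. By Lemma 4.2, they are nondegenerate critical points, and they are all the complex zeros of $b(L_0,\cdot)$. They continue to analytic critical points $\xi_j(L)$, with functions $\beta_j,u_j$ as in Lemma 4.3.

Near $L_0$ there is an analytically varying decomposition into ideals
$$\mathcal A_L=\mathbb Re_1\oplus\dots\oplus\mathbb Re_s\oplus\mathcal A'_L,\qquad e_j^2=e_j,\qquad ge_j=g(\xi_j(L))\,e_j .$$
The elements $F_{L_0}^4$, $F\in\mathcal B$, generate the unit ideal of $\mathcal A'_{L_0}$, because they have no common zero there. Thus the sum in (4.1) is positive definite on $\mathcal A'_{L_0}$, and so is $Q_{K'}(L_0)$ for large $K'$.

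Fix any $K'$ with this last property, and let $K\ge K'$ be a smooth function of $L$. The trace form is block diagonal in the decomposition, with entries $u_j$ on the $e_j$. Also $F_L^4e_j=\beta_{j,F}^4\,e_j$. Eliminating the block $\mathcal A'_L$ shows that $Q_K$ is smoothly congruent, near $L_0$, to the direct sum of a positive definite matrix and a Schur complement $\Theta$ of the form
$$\Theta=\operatorname{diag}(u_j)+\Big[\sum_{F,F'\in\mathcal B}\theta_{ij}^{FF'}(L)\,\beta_{i,F}^4\,\beta_{j,F'}^4\Big]_{i,j=1}^s.\tag{4.3}$$
The $C^2$ bounds of the coefficients $\theta$ depend only on $L_0$, $K'$ and a $C^2$ bound for $K$.

The $(i,j)$ entry in brackets and its first two derivatives are $O(|\beta_i|^2|\beta_j|^2)$. Moreover,
$$\Big(\sum_j|\beta_j|^2|y_j|\Big)^2\le\Big(\sum_j|\beta_j|^2\Big)\sum_j|\beta_j|^2y_j^2,$$
and every $\beta_j$ vanishes at $L_0$. Lemma 4.3 therefore gives an open ball about $L_0$, depending on the same data only, on which:

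- (L1) $\Theta$ is matrix concave;
- (L2) $\Theta\succeq\frac{c_0}2\operatorname{diag}(|\beta_j|^2)$ at points of $\mathcal S_0$;
- (L3) $Q_K(L)[e_j]=u_j+O(|\beta_j|^8)\le q_L(\xi_j(L))$.

*Step 2: choice of $K_0$.* For $L\in\mathcal S_0$, the idempotents of the real zeros of $q_L$ lie in $\ker Q_K(L)$ for every $K$. By (L2), at all $L\in\mathcal S_0$ near $L_0$, the form $Q_{K'}(L)$ is positive semidefinite and these idempotents span its kernel. This property persists when $K'$ increases. By compactness, a single constant $K_0$ has it throughout $\Omega$.

Apply Step 1 again with $K'=K_0$ and $K=K_0+\omega^\nu$. If $s=0$, then $H\succeq Q_{K_0}\succ0$ near $L_0$. If $s>0$, then (4.2) lets us take the ball inside $\{\omega<\frac12\}$, where the functions $\omega^\nu$ are uniformly bounded in $C^2$. Thus $\Omega$ is covered by balls, *independent of $\nu$*, on each of which either $H\succ0$, or (4.3), (L1) and (L3) hold for $H$. Choose $s_0>0$ such that every ball of radius $2s_0$ centred in $\Omega$ lies in one of them.

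*Step 3: choice of $\delta$.* Let $L_\infty$ be the functional that extracts the coefficient of $a_1^8t^0$. It has norm one, is fixed by translations, and is a recession direction of each $\mathcal S_\delta$. Adding $\tau L_\infty$ preserves the mean and adds $\tau$ to $q_L$. On $\mathcal S_\delta$, it does not decrease $\omega$ when $\tau\ge0$.

Let $L_{a,t}$ be evaluation at $(a,t)$ divided by $\Delta(t)$. For $t\in I_\delta$, it belongs to $\mathcal S_\delta$ and satisfies $q_{L_{a,t}}=p_t(\cdot-a)$.

We claim that, for sufficiently small $\delta>0$, the following hold for every $\nu$ and every centred $L\in\mathcal S_\delta$ with $\omega(L)\le2$:

1. $\operatorname{dist}(L,\Omega)<s_0$.
2. If $L\in\mathcal S_\delta+s_0L_\infty$, then $H(L)\succ0$.
3. If $\min q_L<0$, then $H(L)\not\succeq0$.
4. $H(L_{0,t})\succeq0$ for all $t\in I_\delta$.

Along any sequence $\delta\to0$, the points $L$ have a subsequence converging to some $L_0\in\Omega$. This proves 1. In case 2, the limit satisfies $q_{L_0}\ge s_0$, so $Q_{K_0}(L_0)\succ0$.

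In case 3, the minimizers of $q_L$ are bounded by Lemma 4.2(a). Along a subsequence they converge to a zero $\xi_j$ of $q_{L_0}$. They eventually equal $\xi_j(L)$, and (L3) gives $H(L)[e_j]<0$.

For 4, note that $L_{0,t}\to L_{0,0}\in\Omega$ and $q_{L_{0,0}}=\sigma$. The continued critical points are $\xi_j(L_{0,t})=x^j(t)$. All $\beta_j$ and $u_j$ vanish at $L_{0,t}$, so $\Theta=0$. This proves the claim. Fix such a $\delta\le\delta_0$.

*Step 4: choice of $\nu$.* Let $L\in\mathcal S_\delta$ be centred with $\omega(L)\ge2$. By (4.2) and Lemma 4.2(b), $b(L,\cdot)$ has no complex zero. Hence the sum in (4.1) is positive definite.

Divide the norm of the trace form by the least eigenvalue of this sum. The quotient is a continuous semialgebraic function on a closed semialgebraic set, so it grows at most polynomially. Since $\omega\ge2$ is proportional to $|L|^2$, the quotient is less than $\omega^\nu$ for large $\nu$. With this $\nu$,
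$$H(L)\succ0\quad\text{for all }L\in\mathcal S_\delta\text{ with }\omega(L)\ge2.\tag{4.4}$$

*Step 5: conclusion.* By translation invariance, it suffices to examine centred points. Assertion (ii) follows from property 3 and (4.2). Assertion (iii) follows from property 4.

The closed set $C$ is locally convex by property 1, (L1) and (4.4). By property 2 and (4.4), $H\succ0$ on the convex set $\mathcal S_\delta+s_0L_\infty$, which thus lies in $C$.

For $L\in C$, the segment $[L,L+s_0L_\infty]$ lies in $C$. If $\omega(L)>2$, this follows from (4.4). Otherwise the segment lies in a single ball from Step 2, in which $\{H\succeq0\}$ is convex. Hence $C$ is connected, and Lemma 2.2 shows that it is convex.

Finally, let $L\in C$. If $H(L)$ is singular, then concavity on that same ball gives
$$\Theta(L)+s_0D\Theta(L)L_\infty\succeq\Theta(L+s_0L_\infty)\succ0 .$$
So $DH(L)L_\infty$ is positive definite on $\ker H(L)$. Let $L^*$ be strictly feasible for the inequalities defining $\mathcal S_\delta$. For small $\eta>0$, the direction $v=L_\infty+\eta(L^*-L)$ makes $DG(L)v$ positive definite on the kernel of every block of $G(L)$. This is Robinson's constraint qualification. □

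## 5 Failure of Exact Duality

Theorem 4.1 realizes the polynomials $p_t(\cdot-a)$ as points of a convex set, on which the evaluations are nonnegative affine functions. We now show that these two roles cannot be exchanged.

Magnifying a semialgebraic map at a generic point is an idea from Scheiderer's work [17]. The parity argument at the end of the proof is a form of a classical obstruction to basicness [1].

**Lemma 5.1.** *There do not exist a generically basic convex set $D$, a semialgebraic map $z:\mathbb R^k\to D$, and affine functions $\lambda_{a,t}$ nonnegative on $D$, such that*
$$\lambda_{a,t}(z(x))=p_t(x-a)\qquad(x,a\in\mathbb R^k,\ t\in I).\tag{5.1}$$

*Proof.* Suppose they exist. After homogenizing, we may assume that $D$ is a full-dimensional cone satisfying (2.1) and that the $\lambda_{a,t}$ are linear.

We claim that there are finitely many nonzero polynomials $\bar g_j$ on $\mathbb R[w]_8^*$, nonnegative on $\mathcal M$, such that
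$$\bar g_j(\Lambda)>0\ \ \forall j\quad\Longrightarrow\quad\Lambda(p_t)\ge0\ \ \forall t\in I\cap\mathbb Q.\tag{5.2}$$

Assume the claim for the moment. Choose $\Gamma\in\operatorname{int}\mathcal M$ with $\bar g_j(\Lambda_0+\Gamma)\ne0$ for all $j$. Since $\Lambda_t$ is polynomial in $t$,
$$\bar g_j(\Lambda_t+s\Gamma)=s^{m_j}\phi_j(t)+O(s^{m_j+1})$$
with nonzero polynomials $\phi_j$. For $t$ near $1$, Lemma 4.1(c) gives $\Lambda_t+s\Gamma\in\mathcal M$ for small $s$ of either sign. Hence every $m_j$ is even.

Choose $t\in I\cap\mathbb Q$ with all $\phi_j(t)\ne0$. Since $\Lambda_t+s\Gamma\in\mathcal M$ for $s>0$, all $\phi_j(t)$ are positive. Therefore all $\bar g_j(\Lambda_t+s\Gamma)$ are positive for small $s<0$ too. However, $p_t$ is nonzero and nonnegative, and $\Lambda_t(p_t)=0$. So
$$(\Lambda_t+s\Gamma)(p_t)=s\,\Gamma(p_t)<0,$$
contradicting (5.2).

It remains to prove the claim. Choose a closed ball $U$ on which $u\mapsto z(u/\varepsilon)$ is continuous for all small $\varepsilon>0$. The dimension $N$ of the span of $z(U/\varepsilon)$ is constant for small $\varepsilon$. Select $u_1(\varepsilon),\dots,u_N(\varepsilon)\in U$ semialgebraically so that the vectors $z_i=z(u_i/\varepsilon)$ span a parallelotope of maximal volume. By Cramer's rule,
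$$z(u/\varepsilon)=\sum_i\zeta_i(\varepsilon,u)\,z_i,\qquad|\zeta_i|\le1,$$
with semialgebraic $\zeta_i$.

Take $u_0$ from Lemma 2.3 and put $a=u_0/\varepsilon$. Let $\theta_{i,\varepsilon}(w)$ be the Taylor polynomial of degree $8$ at $w=0$ of $\zeta_i(\varepsilon,u_0+\varepsilon w)$. For fixed $w$, the remainder is $O(\varepsilon^9)$. From (5.1) and $\deg p_t=8$, we obtain
$$\sum_i\lambda_{a,t}(z_i)\,\theta_{i,\varepsilon}=p_t,\qquad\lambda_{a,t}(z_i)=p_t\big((u_i-u_0)/\varepsilon\big)=O(\varepsilon^{-8}).\tag{5.3}$$

Define the affine map
$$T_\varepsilon(\Lambda)=z^\circ_\varepsilon+\sum_i\big(\Lambda(\theta_{i,\varepsilon})+\varepsilon^{17/2}\big)z_i .$$
Here $z^\circ_\varepsilon\in D$ is chosen so that all $g_j(T_\varepsilon(0))$ are nonzero, and so that $\lambda_{a,t}(z^\circ_\varepsilon)\le\varepsilon$ for the first $\lfloor1/\varepsilon\rfloor$ elements $t$ in a fixed enumeration of $I\cap\mathbb Q$. This is possible because $D$ has interior points arbitrarily close to $0$. By (5.3), as $\varepsilon\to0$,
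$$\lambda_{a,t}(T_\varepsilon(\Lambda))\longrightarrow\Lambda(p_t)\qquad(t\in I\cap\mathbb Q).\tag{5.4}$$
If $\Lambda=\sum_wc_w\operatorname{ev}_w$ is a finite sum with $c_w\ge0$, then for small $\varepsilon$,
$$T_\varepsilon(\Lambda)=z^\circ_\varepsilon+\sum_wc_w\,z(a+w)+\sum_i\big(\varepsilon^{17/2}+O(\varepsilon^9)\big)z_i\in D.\tag{5.5}$$

The polynomials $g_j\circ T_\varepsilon$ are nonzero and have bounded degree. Divide them by their coefficient norms and pass to limits $\bar g_j\ne0$ along a sequence $\varepsilon\to0$. By (5.5), each $\bar g_j$ is nonnegative on $\mathcal M$. If all $\bar g_j(\Lambda)>0$, then eventually $T_\varepsilon(\Lambda)\in D$ along this sequence, and (5.4) gives (5.2). □

**Theorem 5.1. (A Convex Problem without an Exact Polynomial Dual)** *For some $n$ and $m$, there is a polynomial map $G:\mathbb R^n\to S^m$ with $G(0)\succ0$ such that $C=\{G\succeq0\}$ is convex, Robinson's constraint qualification holds at every point of $C$, and:*

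(i) *the family $(P_c)$ with $f=0$ has no exact polynomial dual;*

(ii) *the polar $C^\circ=\{c:c^TL\ge-1\ \ \forall L\in C\}$ is not the closure of an affine image of any generically basic convex set.*

*In particular, $C^\circ$ is not a projection of any convex set defined by finitely many polynomial matrix inequalities.*

*Proof.* Take $G$ from Theorem 4.1, and identify $E$ with $\mathbb R^n$ so that a Slater point is the origin. Write $q_L(x)=c_x^TL-\mu_x$, where $c_x$ and $\mu_x$ are polynomial in $x$. This function of $L$ is nonnegative on $C$, and it vanishes at $L_{a,t}$ for $a=x-x^1(t)$. Hence $\operatorname{val}(c_x)=\mu_x$.

(i) Suppose that there is an exact polynomial dual, and let $Y$ be the closure of its projection to the coordinates $(c,\mu)$. Then $Y$ contains every $(c_x,\mu_x)$, and $c^TL_{a,t}-\mu\ge0$ on $Y$.

By Lemma 2.1, $Y=\pi(D)$ for a closed generically basic convex set $D$ and an affine map $\pi$. Choose $z(x)\in D$ semialgebraically with $\pi(z(x))=(c_x,\mu_x)$. Let $\lambda_{a,t}$ be the pullback of $c^TL_{a,t}-\mu$ by $\pi$. Then (5.1) holds, contrary to Lemma 5.1.

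(ii) The set $C^\circ$ is compact, and
$$\{(sc,-s):s\ge0,\ c\in C^\circ\}=\{(c,\mu):\mu\le\operatorname{val}(c)\}.$$
If (ii) failed, passing to cones would exhibit this set as the closure of an affine image of a generically basic convex set. The argument for (i) then applies with this set as $Y$. □

**Corollary 5.1. (No Concave Reformulation)** *The set $C$ constructed above is not an affine image of any set $C'=\{y:G'(y)\succeq0\}$ with $G'$ a matrix concave polynomial map.*

*Proof.* Suppose it is. After restricting to $\operatorname{aff}C'$, choose an interior point $\bar y$ of $C'$. If $G'(\bar y)v=0$, the concave function $v^TG'v$ is nonnegative on $C'$ and vanishes at $\bar y$. It therefore vanishes on $C'$, and so $G'v=0$ identically. Removing this constant kernel, we may assume $G'(\bar y)\succ0$.

Let $D$ be the dual of $C'$ given by Theorem 3.1 with $f=0$. The function $L\mapsto q_L(x)$ pulls back to an affine function $y\mapsto\tilde c_x^Ty-\tilde\mu_x$ with minimum zero on $C'$. By dual attainment, we can select $z(x)=(\tilde c_x,\tilde\mu_x,Z_x)\in D$ semialgebraically. Choose a preimage $y_{a,t}\in C'$ of $L_{a,t}$ and put $\lambda_{a,t}(c,\mu,Z)=c^Ty_{a,t}-\mu$. This contradicts Lemma 5.1. □

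**Remark 5.1. (Role of the Constraint Qualification)** Robinson's condition gives
$$N_C(L)=\{-DG(L)^*Z:Z\succeq0,\ \operatorname{Tr}[ZG(L)]=0\}$$
for the normal cone at every $L\in C$; see [4]. This is the nonlinear form of the normal cone condition in [9, Theorem 5.2]. Multipliers thus characterize every minimizer in Theorem 5.1, although no exact polynomial dual exists.

**Remark 5.2. (Scope of the Construction)** The set $C$ is unbounded, and Lemma 5.1 uses this. Its dimension is very large, and the constants in $G$ come from compactness arguments. We do not decide whether such an example can have a compact feasible set, or whether the feasible set can be a hyperbolicity cone.

## 6 Appendix: Point Configurations and Moment Bounds

*Proof of Lemma 4.1.* Let $k$ be large and put $k'=\lfloor k^{9/10}\rfloor$. As in the construction of constant weight codes in [7], take all six-element subsets $A$ of $\{1,\dots,k'\}$ with a fixed sum $s$. Choose $s$ to maximize their number $r$. Then $\binom{k'}6/(6k')\le r\le\binom{k'}5$, so $r$ has order $k^{9/2}$. For large $k$,
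$$\binom{k+4}4\le r,\qquad 2r<\binom{\lceil k/2\rceil+5}5.\tag{6.1}$$
Let the points $x^j(0)$ be the indicator vectors of these subsets. Let the $h_i$ be
$$(w_l^2-w_l)^2,\quad w_l^2-w_l\quad(1\le l\le k),\qquad w_l\quad(l>k'),\qquad\sum_lw_l-6,\qquad\sum_llw_l-s .$$
Then (a) holds. Distinct subsets $A,A'$ in our family satisfy $|A\setminus A'|\ge2$. Thus $\prod_{l\in A}w_l$ equals one at the point belonging to $A$, and vanishes together with its gradient at the other points. Multiplying it by affine functions proves (b).

For (c), we first show that a nonnegative polynomial of degree at most $2e$ vanishing on $\{\alpha\in\mathbb Z_{\ge0}^k:|\alpha|\le e\}$ is zero. This is clear if $k=0$ or $e=0$. By induction on $k+e$, the polynomial vanishes on $\{w_k=0\}$. Being nonnegative, it is divisible by $w_k^2$. The induction hypothesis for $e-1$, translated by the last unit vector, shows that the quotient is zero.

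Hence $\sum_{|\alpha|\le4}\operatorname{ev}_\alpha$ is positive on every nonzero nonnegative element of $\mathbb R[w]_8$, and so lies in $\operatorname{int}\mathcal M$. By (6.1), we can choose the points $x^j(1)$ so that $\binom{k+4}4$ of them are close to these lattice points, and so that all $rk$ coordinates are algebraically independent over $\mathbb Q$. Then (c) holds. Put $x^j(t)=(1-t)x^j(0)+tx^j(1)$.

The set of $t$ for which the conclusion of (d) holds is semialgebraic. It therefore suffices to treat rational $t\ne0$, for which the coordinates of the points $x^j=x^j(t)$ are algebraically independent.

Fix $v\ne0$ and let $X_j=\{x^l,\ x^l+\mathrm iv:l\le j\}$. Let $W_j\subset\mathbb C^k$ be the common zero set of the polynomials of degree at most $5$ vanishing on $X_j$. The restrictions of $\mathbb C[w]_5$ to $W_j$ form a space of dimension at most $2r$. On a variety of dimension $e$, that space has dimension at least $\binom{e+5}5$. So (6.1) gives $\dim W_j<k/2$.

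Call $j$ *special* if $x^j$ or $x^j+\mathrm iv$ lies in $W_{j-1}$. In that case $x^j$ has transcendence degree less than $k/2$ over $\mathbb Q(\mathrm iv,x^1,\dots,x^{j-1})$. Two special indices would make the transcendence degree of $\mathbb Q(\mathrm iv,x^1,\dots,x^r)$ less than $k+(r-2)k+k=rk$, which is impossible.

At a nonspecial index, some polynomial of degree at most $5$ vanishes on $X_{j-1}$ and at neither new point. Multiplying it by affine functions shows that interpolation in any degree $e\ge6$ passes from $X_{j-1}$ to $X_j$.

At the special index, if there is one, the required degree rises by at most two. Indeed, suppose that a finite set $X$ admits interpolation in degree $e$, and let $y\notin X$. Choose an affine function $\ell$ vanishing at $y$ and nowhere on $X$. Choose $g$ of degree at most $e$ with $g=1/\ell$ on $X$. Then $1-\ell g$ vanishes on $X$ but not at $y$. Thus $X_r$ admits interpolation in degree $8$, proving (d). □

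*Proof of Lemma 4.2(a).* By translation, take $x=0$. If no $\delta_0$ and $\rho$ exist, there are $\delta_n\to0$ and $L_n\in\mathcal S_{\delta_n}$ with $q_{L_n}(0)\le1$ and $|L_n|\to\infty$. A limit point $L\ne0$ of $L_n/|L_n|$ satisfies
$$M_0(L)\succeq0,\qquad M_j(L)=0\ \ (j\ge1),\qquad L(1)=0,\qquad L(\sigma(-a))\le0 .$$

In a positive semidefinite matrix, a zero diagonal entry forces a zero row. For $1\le|\alpha|\le3$, the diagonal entry $L(a^{2\alpha})$ also occurs in a row of $M_0$ of degree $|\alpha|-1$. By induction, all rows of degree at most $3$ vanish, and hence so do all moments of degree at most $7$. The last inequality now gives $L(a_l^8)=0$ for every $l$.

Suppose that $L(a^{2\alpha})>0$ for some $|\alpha|=4$, and choose such an $\alpha$ of largest Euclidean norm. It has at least two nonzero entries, so it is the midpoint of two distinct exponents of degree $4$. One of them has larger norm, and its row vanishes. That row contains $L(a^{2\alpha})$, a contradiction. Thus $L=0$, which is again a contradiction. □
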